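# How Far Can Small Graphs Be Scaled? The Size-Transfer Horizon of Graphon Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph generative models are increasingly trained on small graphs and sampled at larger sizes, with graphons linking the two scales. We determine how far such transfer can reach. We consider arbitrary mixtures of dense graphons whose nonzero eigenvalues are bounded away from zero and whose latent space has covering dimension $d$. For $0\le d\le2$, we prove that the law on $n$ nodes determines the law on $N$ nodes, in total variation, up to $N=n^{4/(2+d)}$ and no further, within logarithmic factors. The horizon is therefore $n^2$ for block models and $n^{4/3}$ for degree-corrected block models. For $d>2$, it collapses to $(1+o(1))n$. Beyond the horizon, two data distributions can have identical optimal denoisers and almost disjoint large graphs. Below it, every test on $N$ nodes can be simulated in expectation by a statistic of $n$ nodes.

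## 1 Introduction

Training a graph generative model is expensive at large sizes, so one would like to train on $n$ nodes and generate on $N\gg n$ nodes. Rozada, Qin, Madeira, Frossard and Ribeiro [1] pursue this goal with DiPhon, a Jacobi diffusion derived from graphon dynamics. In their experiments, models trained on at most 80 nodes produce valid graphs on up to 300. Their guarantees concern the noising process, and leave open whether the large graphs have the right distribution.

This question has a part that no architecture can avoid. Even with unlimited data and exact optimization, a trained denoiser depends only on the law of the $n$-node graphs. Transfer is thus possible only as long as that law determines the law on $N$ nodes. We call the largest such $N$ the *size-transfer horizon*, and we compute it for datasets in which each graph is drawn from its own finite-rank graphon. Our contributions are as follows.

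- **C1** We show that the horizon is $n^{4/(2+d)}$, up to logarithms, for latent dimension $0\le d\le2$. It is $(1+o(1))n$ for $d>2$.
- **C2** We show that the same threshold governs what can be generated from the optimal denoiser of a Jacobi graph diffusion.
- **C3** We simulate any test on $N$ nodes by a statistic on about $N^{(2+d)/4}$ nodes, uniformly over the graphon. This gives a learner whose $N$-node samples are correct in total variation.

Section 2 reviews related work. Section 3 defines the horizon and states the main theorem, and Section 4 describes the simulation behind it. Section 5 discusses the scope of the results. Complete proofs are in the appendices.

## 2 Related work

**Transfer across graph sizes.** Graphons give transferability bounds for the outputs of graph neural networks [2]. On the generative side, graphon mixtures have been fitted from motif densities [3], and extrapolation limits have been measured empirically for materials [4]. Jamadandi, Keriven and Roumy [5] show that Erdős–Rényi graphs are approximate fixed points of common denoisers at large sizes. Their obstruction concerns the sampler, whereas ours concerns the training law. We know of no earlier determination of a total-variation horizon for graph generation.

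**What small subgraphs determine.** Infinite exchangeable graphs are mixtures of graphon models [6]. The $n$-node law of one graphon determines it to cut distance $O(1/\sqrt{\log n})$ [7], which does not control total variation at larger sizes. A single $q$-block model with $q\ge2$ is determined by its law on $4q^2-q$ nodes [8]. No finite size determines all mixtures of such models.

**Moments and polynomial approximation.** For a mixture of coins, $n$ tosses per coin resolve the mixing law at scale $1/n$ rather than $1/\sqrt n$ [9, 10]. This Chebyshev gain is the closest precedent for a superlinear horizon. In a graph, node types are hidden, the kernel is unknown, and each pair is observed only once, so the argument for coins does not apply. Our proof also borrows local moment matching [11] and the information-percolation method [12, 13].

## 3 From small graphs to large graphs

### 3.1 Preliminaries

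**Graphon models.** For a graphon $W$, let $P_N^W$ be the law of the graph on $N$ labeled nodes with independent uniform latent variables $x_i$ and conditionally independent edges $A_{ij}\sim\mathrm{Ber}(W(x_i,x_j))$. Fix $\gamma>0$, $K\ge1$ and $d\ge0$. The class $\mathcal W(\gamma,K,d)$ consists of the graphons with the following properties.

- **(A1)** $\gamma\le W\le1-\gamma$.
- **(A2)** Every nonzero eigenvalue of the integral operator of $W$ has modulus at least $\gamma$.
- **(A3)** For every $\varepsilon\in(0,1]$, almost all rows $W(x,\cdot)$ lie in a union of at most $K\varepsilon^{-d}$ balls of radius $\varepsilon$ in $L^2$.

Condition (A2) bounds the rank by $\gamma^{-2}$. The rank and the signs of the eigenvalues may vary within the class. A *model* $\pi$ is the law of a random graphon in the class, and $P_N^\pi=\int P_N^W\,d\pi(W)$. No regularity is imposed on $\pi$.

**The horizon.** The ambiguity that training at size $n$ leaves at size $N$ is
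$$\Delta(n,N)=\sup\bigl\{\mathrm{TV}(P_N^\pi,P_N^{\pi'}):\ P_n^\pi=P_n^{\pi'}\bigr\}.$$
It vanishes for $N\le n$ and is nondecreasing in $N$. The horizon is the largest $N$ with $\Delta(n,N)\le1/2$.

### 3.2 The size-transfer horizon

**Theorem 1 (Size-transfer horizon).** *There is an absolute constant $\gamma_0>0$ such that the following holds for fixed $\gamma\le\gamma_0$ and $K\ge32$, as $n\to\infty$.*

*(i) If $0\le d\le2$, there is $C=C(\gamma,K,d)$ such that*
$$\Delta(n,N)\to0\ \text{ for }N\le\frac{n^{4/(2+d)}}{\log^Cn},\qquad \Delta(n,N)\to1\ \text{ for }N\ge Cn^{4/(2+d)}\log n.$$

*(ii) If $d>2$, then $\Delta(n,\lceil(1+\varepsilon)n\rceil)\to1$ for every $\varepsilon>0$.*

The proof is deferred to Appendix C. The exponent can be read as follows. A graph on $N$ nodes locates each node to within $N^{-1/2}$, so it distinguishes $k\approx N^{d/2}$ latent cells. It measures their masses to relative precision $\sqrt{k/N}$. The $n$-node law provides polynomials of degree about $n/k$ in each mass, which resolve relative changes of size $k/n$. The two precisions agree when $n^2=kN$.

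Appendix C also shows that the exponents are attained within familiar families, subject to (A1) and (A2).

| Graphons being mixed | $d$ | Horizon |
|---|---|---|
| Block models, at most $q$ blocks ($q\ge1$ fixed) | $0$ | $n^{2+o(1)}$ |
| Chung–Lu or degree-corrected block models | $1$ | $n^{4/3+o(1)}$ |
| All of $\mathcal W(\gamma,K,2)$ | $2$ | between $n$ and $Cn\log n$ |
| All of $\mathcal W(\gamma,K,d)$ | $>2$ | $(1+o(1))n$ |

### 3.3 The denoiser as training output

Consider the forward process used in the scalability experiments of [1]. It runs independent Jacobi diffusions $\tilde W_t^{ij}$, $i<j$, with constant parameters, started from the entries of a data graph. The minimizer of the denoising loss at size $n$ is $\Phi_n^\pi(w,t)=\mathbb E[A\mid\tilde W_t=w]$. A *transfer rule* is any map from $(\Phi_j^\pi)_{j\le n}$ to a law on $N$-node graphs.

**Corollary 1 (Transfer of a trained denoiser).** *In the regimes of Theorem 1 where $\Delta(n,N)\to0$, some transfer rule has total-variation error $o(1)$, uniformly over all models. Where $\Delta(n,N)\to1$, every transfer rule has error at least $1/2-o(1)$ on some model.*

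The second statement covers every choice of noise schedule, solver and size-dependent rescaling at sampling time.

## 4 Extrapolating the law

### 4.1 Simulating large tests

The positive half of Theorem 1 follows from a statement about individual graphons.

**Theorem 2 (Simulation of large tests).** *Fix $\gamma>0$, $K\ge1$ and $d\in[0,2]$. There is $C$ such that the following holds for $N\ge C$ and $n\ge N^{(2+d)/4}\log^CN$. For every $[0,1]$-valued function $\varphi$ on $N$-node graphs, there is a real function $\psi$ on $n$-node graphs with $|\psi|\le e^{n^2}$ and*
$$\sup_{W\in\mathcal W(\gamma,K,d)}\bigl|P_n^W(\psi)-P_N^W(\varphi)\bigr|\le\frac{C}{\log^2N}.$$

The proof has two parts. Appendix A approximates $P_N^W(\varphi)$ by a polynomial of degree about $\sqrt{kN}$ in local moments of the latent distribution. Evaluating this polynomial requires latent positions to precision $N^{-1/2}$ and the kernel to precision $1/N$. Both lie beyond what can be estimated from one $n$-node graph.

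Appendix B obtains these quantities in expectation. Paths through shared auxiliary nodes produce independent copies of each edge, and products of the copies simulate rapidly oscillating functions of the graphon. If the auxiliary nodes are unrepresentative, these products can be exponentially large in the number of *edges*. That event is only exponentially rare in the number of *nodes*. We close this gap with a randomized damping factor that caps the products on every low-rank configuration simultaneously.

### 4.2 Learning from finitely many graphs

Integrating Theorem 2 against two models gives
$$\mathrm{TV}(P_N^\pi,P_N^{\pi'})\le\frac{2C}{\log^2N}+2e^{n^2}\,\mathrm{TV}(P_n^\pi,P_n^{\pi'}).\tag{1}$$
Thus any model in the class that fits the small graphs accurately enough is also correct on the large ones.

**Corollary 2 (Finite training sets).** *Let $d\le2$ and $N\le n^{4/(2+d)}/\log^Cn$. From $\lceil e^{3n^2}\rceil$ independent $n$-node graphs, one can select a model $\hat\pi$ with $\sup_\pi\mathbb E\,\mathrm{TV}(P_N^{\hat\pi},P_N^\pi)\to0$.*

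## 5 Discussion and limitations

The results are information-theoretic and asymptotic. The learner uses exponentially many graphs, and we do not claim that an existing network attains the horizon. The positive results use the spectral gap (A2), and we do not know whether the exponents survive without it. The negative results hold for every larger class. They use mixtures, so a dataset drawn from a single graphon may transfer further. Finally, total variation is a strict criterion. A particular validity test, such as those in [1], may still be passed beyond the horizon.

## 6 Conclusion

For mixtures of spectrally gapped graphons, the reach of size transfer is set by the latent dimension. Small graphs determine polynomially larger ones when $d<2$, with sharp exponent $4/(2+d)$. When $d>2$, they do not determine graphs that are larger by any fixed factor. Natural next questions are the horizon under a limited data budget and its analogue for sparse graphs.

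## Appendix A. A low-degree description of the $N$-node law

In Appendices A and B, $N$ is large and the constants $c,C$ depend only on $\gamma,K,d$. The notation $\tilde O$ hides powers of $\log N$. A quantity is *negligible* if it is $O(N^{-a})$ for every fixed $a$, uniformly in all other choices. The norm of a complex measure is its total variation norm. We set
$$m=\lceil\log^2N\rceil,\quad h=\lceil640\gamma^{-6}\rceil,\quad B=\binom{m+h}{h},\quad \delta=\frac1{\lceil mB^2\sqrt N\rceil},\quad L=mB^2,\quad\zeta=N^{-4}.$$

A *cell* is a point $a\in\delta\mathbb Z^h\cap[0,1]^h$. Let $\Omega$ be the set of pairs $(a,u)$ with $a$ a cell and $u\in[-1,1]^h$. Fix a symmetric $h\times h$ matrix $S$ with $\|S\|\le1$. If $a^\top Sa'\in[\gamma/2,1-\gamma/2]$, put
$$\kappa\bigl((a,u),(a',u')\bigr)=(a+\delta u)^\top S(a'+\delta u'),\qquad\kappa_0(a,a')=a^\top Sa'.$$
Otherwise put $\kappa=\kappa_0=1/2$. In both cases $|\kappa-\kappa_0|\le3h\delta$. For a complex measure $\rho$ on $\Omega$, define a measure on $N$-node graphs by
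$$\mathsf P_\rho(A)=\int\prod_{i<j}\kappa(\omega_i,\omega_j)^{A_{ij}}\bigl(1-\kappa(\omega_i,\omega_j)\bigr)^{1-A_{ij}}\,d\rho^{\otimes N}(\omega).$$

### A.1 Comparing graphs through local moments

For a complex measure $Q$ and a strictly positive measure $P$ on a finite set, write $\mathcal E(Q|P)=\sum|Q|^2/P$. If both have mass one, Cauchy–Schwarz gives $\|Q\|^2\le\mathcal E$ and $\|Q-P\|^2\le\mathcal E-1$. The next lemma adapts the erasure comparison of [12] to complex measures.

**Lemma 1 (Local moments control the graph).** *Fix cells $a_1,\dots,a_N$. For each $i$, let $P_i$ be a probability measure on $[-1,1]^h$, and let $Q_i$ be a complex measure there of mass one and norm at most $3B$. Suppose that $|Q_i(f)-P_i(f)|\le\varepsilon_i\sup_{[-1,1]^h}|f|$ for all polynomials $f$ of degree at most $m$. Let $P$ and $Q$ be the graph measures with kernel $\kappa$ obtained by integrating $(u_i)$ against $\bigotimes P_i$ and $\bigotimes Q_i$. Then*
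$$\mathcal E(Q|P)\le\exp\Bigl(\sum_i\varepsilon_i^2+N2^{-m}\Bigr).$$

*Proof.* **Reduction to percolation.** Generate each edge $e$ in two steps. First draw a sign $s_e$ with mean $(\kappa-\kappa_0)/(6h\delta)\in[-\frac12,\frac12]$. Then draw $A_e\sim\mathrm{Ber}(\kappa_0+6h\delta s_e)$. The second step depends only on the sign and the cells.

Consider a single sign with law $P'$, and a complex measure $Q'=\lambda P'+(z,-z)$. Before the second step, $\mathcal E\ge|\lambda|^2+4|z|^2$. After it, $\mathcal E\le|\lambda|^2+C\delta^2|z|^2$. Hence, with $\eta=C\delta^2$,
$$\mathcal E_{\rm after}\le(1-\eta)|\lambda|^2+\eta\,\mathcal E_{\rm before}.$$
Here $|\lambda|^2$ is the value of $\mathcal E$ when the coordinate is erased. We apply this inequality to one edge at a time, conditioning on the other retained coordinates. It follows that $\mathcal E(Q|P)$ is at most the expected value of $\mathcal E$ for the signs on the edges of an independent Erdős–Rényi graph $G(N,\eta)$.

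Both sign measures factor over the components $T$ of this graph. Therefore
$$\mathcal E(Q|P)\le\mathbb E\prod_T(1+\chi_T)\le\exp\Bigl(\sum_T\eta^{e(T)}\chi_T\Bigr),\qquad\chi_T=\sum\frac{|Q_T-P_T|^2}{P_T},$$
where $P_T,Q_T$ are the measures of the signs on $T$. In the exponent, $T$ ranges over all connected subgraphs of $K_N$ with at least one edge. The second inequality follows by expanding the product, since a family of disjoint subgraphs is present with probability $\prod\eta^{e(T)}$.

**Summing over components.** Let $T$ have $j$ nodes. Given $(u_i)$, the probability of each sign pattern on $T$ lies in $[4^{-e(T)},1]$ and is a polynomial of degree less than $j$ in each $u_i$. If $j\le m$, replacing $P_i$ by $Q_i$ one node at a time gives $|Q_T-P_T|\le(3B)^j\sum_{i\in T}\varepsilon_i$ for each pattern. For every $j$ we have $|Q_T-P_T|\le2(3B)^j$. Thus
$$\chi_T\le8^{e(T)}(3B)^{2j}\Bigl(j\sum_{i\in T}\varepsilon_i^2+4\cdot\mathbf 1_{j>m}\Bigr).$$
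Every connected graph contains a spanning tree. So the sum of $(8\eta)^{e(T)}(3B)^{2j}$ over the $T$ with $j\ge2$ nodes that contain a given node is at most
$$\binom{N-1}{j-1}j^{j-2}(8\eta)^{j-1}(1+8\eta)^{j^2/2}(3B)^{2j}\le(CN\eta B^4)^{j-1}\le8^{-(j-1)}.$$
We used $N\eta B^4=O(m^{-2})$. Summing over $j$ proves the lemma. ∎

### A.2 A finite summary of the latent distribution

The polynomials of degree at most $m$ on $[-1,1]^h$ form a space of dimension $B$. Choose points $u^1,\dots,u^B$ in the cube that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials satisfy $|\ell_j|\le1$ on the cube.

For a probability measure $\rho$ on $\Omega$, define the probability vector $p=p(\rho)$ by
$$p_{a,j,\sigma}=\frac1{2B}\int_{\{a\}\times[-1,1]^h}\bigl(1+\sigma\ell_j(u)\bigr)\,d\rho,\qquad j\le B,\ \sigma=\pm1.$$
Its index set $\mathcal A$ has size at most $N^C$. For $y\in\mathbb C^{\mathcal A}$, let $y^\sharp$ be the measure with mass $B(y_{a,j,+}-y_{a,j,-})$ at $(a,u^j)$. Then $\|y^\sharp\|\le B\|y\|_1$. In each cell, $p(\rho)^\sharp$ and $\rho$ have the same moments up to degree $m$.

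Fix the test $\varphi$ and define the polynomial $F(y)=\mathsf P_{y^\sharp}(\varphi)$. Write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

**Lemma 2 (Complex growth).** *Let $p=p(\rho)$ and $p'=p(\rho')$. Then $F(p)-\mathsf P_\rho(\varphi)$ is negligible. Moreover, for complex $t,z$ with $|t|\le2$ and $\|z\|_1\le2\zeta$,*
$$\bigl|F\bigl(p'+t(p-p')+z\bigr)\bigr|\le2\exp\bigl(LNH^2(p,p')\bigr).$$

*Proof.* The first claim follows by conditioning on the cells and applying Lemma 1 with all $\varepsilon_i=0$.

For the second, we split $(p'+t(p-p')+z)^\sharp$ into pieces $\lambda Q$. Each piece lies in one cell and has a reference measure $P$ and a discrepancy $\varepsilon$ as in Lemma 1. For a cell $a$, let $p_a,p_a'$ be the corresponding parts of the two vectors, with masses $\alpha,\alpha'$. Let $H_a^2$ be their contribution to $H^2$, and put $r_a=\|p_a-p'_a\|_1$. By Cauchy–Schwarz,
$$r_a^2\le2(\alpha+\alpha')H_a^2.\tag{2}$$

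Suppose first that $r_a<\alpha'/(8B)$. We use the single piece $(p_a'+t(p_a-p_a'))^\sharp$, with $\lambda=\alpha'+t(\alpha-\alpha')$, and take $P$ to be the conditional law of $\rho'$ in the cell. Then $\operatorname{Re}\lambda\ge\alpha'/2$, $|\lambda|\le2\alpha'$ and $\|Q\|\le3B$. For $f$ of degree at most $m$,
$$\lambda(Q-P)(f)=t\bigl[(p_a-p_a')^\sharp(f)-(\alpha-\alpha')P(f)\bigr],$$
so we may take $\varepsilon=8Br_a/\alpha'\le1$. By (2),
$$|\lambda|e^{\varepsilon^2/2}\le\operatorname{Re}\lambda+\frac{(\operatorname{Im}\lambda)^2}{\alpha'}+2\alpha'\varepsilon^2\le\operatorname{Re}\lambda+CB^2H_a^2.$$

Suppose instead that $r_a\ge\alpha'/(8B)$. Then $\alpha+\alpha'\le17Br_a$, and (2) gives $\alpha+\alpha'\le CB^2H_a^2$. We use the two pieces $(1-t)(p_a')^\sharp$ and $tp_a^\sharp$, omitting any that vanish. Their references are the conditional laws of $\rho'$ and $\rho$, so $\varepsilon=0$. Each again satisfies $|\lambda|\le\operatorname{Re}\lambda+CB^2H_a^2$.

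The weights $\lambda$ listed so far sum to one. Finally, we split $z^\sharp$ into point masses, each its own reference, with $\sum|\lambda|\le2B\zeta$. Expanding the $N$-fold product over pieces and applying Lemma 1 bounds $|F|$ by
$$e^{N2^{-m}}\Bigl(\sum|\lambda|e^{\varepsilon^2/2}\Bigr)^N\le e^{N2^{-m}}\bigl(1+CB^2H^2+2B\zeta\bigr)^N\le2e^{LNH^2}.\qquad∎$$

### A.3 Reducing the degree

**Lemma 3 (Multinomial probabilities).** *Let $M(p)=\binom{N'}{n_1,\dots,n_k}\prod_{i=1}^kp_i^{n_i}$, where $\sum n_i=N'\ge1$. For every integer $D_0\ge1$ there is a real polynomial $\tilde M$ of degree at most $\min(D_0,N')$ such that*
$$|M-\tilde M|\le4(8N')^{(k+1)/2}e^{-D_0^2/(256N')}\quad\text{on }\Bigl\{p\ge0,\ \sum_{i=1}^kp_i\le1\Bigr\}.$$

*Proof.* We may assume $D_0<N'$. On $\mathbb C^{k+1}$ define
$$f(y)=M(y_1^2,\dots,y_k^2)\exp\Bigl(N'\bigl(1-\textstyle\sum_{i=0}^ky_i^2\bigr)\Bigr).$$
For real $y,\beta$ and $s=|y|^2+|\beta|^2$,
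$$|f(y+\mathrm i\beta)|\le(se^{1-s})^{N'}e^{2N'|\beta|^2}\le2e^{-|y|^2/2}e^{2N'|\beta|^2}.$$
Shifting the Fourier contour by $\beta=-\omega/(4N')$ shows that $f(y)=\int e^{\mathrm i\omega\cdot y}g(\omega)\,d\omega$, where $|g|$ is at most $2(4N')^{(k+1)/2}$ times the density of $\mathcal N(0,4N'I)$.

Discard the region $|\omega|>D_0/4$, whose Gaussian probability is at most $2^{(k+1)/2}e^{-D_0^2/(256N')}$. On the remaining region, replace $e^{\mathrm i\omega\cdot y}$ by its Taylor polynomial of degree $2D_0-1$. For $|y|=1$, the Taylor error is at most $(D_0/4)^{2D_0}/(2D_0)!\le e^{-2D_0}$.

Take the real part and average over sign changes of the coordinates. The result is a polynomial of degree at most $D_0$ in the $y_i^2$. Substituting $y_i^2=p_i$ and $y_0^2=1-\sum p_i$ gives $\tilde M$. ∎

**Lemma 4 (Low-degree approximation).** *Let $1\le k=\tilde O(N)$. There are $D=\tilde O(\sqrt{kN})$, independent of $S$ and $\varphi$, and a polynomial $R$ on $\mathbb C^{\mathcal A}$ of degree at most $D$ with the following property. If $\rho$ charges at most $k$ cells and $p=p(\rho)$, then $R(p)-\mathsf P_\rho(\varphi)$ is negligible, and $|R(p+z)|\le5$ for $\|z\|_1\le\zeta$.*

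*Proof.* Put $k'=2Bk$, $N'=4LN$ and $D_1=3k'm$. The vector $p$ has at most $k'$ nonzero entries. Let $\tau$ range over the empirical distributions of $N'$ points of $\mathcal A$ with support of size at most $k'$. There are at most $(|\mathcal A|(N'+1))^{k'}\le e^{k'm}$ of them. Let $M_\tau(y)$ be the multinomial probability of $\tau$, viewed as a polynomial in $y$. Then
$$\sum_\tau M_\tau(p)=1,\qquad\sum_\tau|M_\tau(p+z)|\le(1+\zeta)^{N'}\le2.$$
The multinomial coefficient is at most $\prod\tau_i^{-N'\tau_i}$. The weighted arithmetic–geometric mean inequality therefore gives
$$|M_\tau(p+z)|\le\Bigl(\sum_i\sqrt{\tau_i|p_i+z_i|}\Bigr)^{2N'}\le\bigl(1-\tfrac12H^2(\tau,p)+\sqrt\zeta\bigr)^{2N'}\le2e^{-N'H^2(\tau,p)}.\tag{3}$$

**Local expansions.** Let $p_\tau$ be a point closest to $\tau$, in the metric $H$, in the compact set of all vectors $p(\rho')$. Then $H(p_\tau,p)\le2H(\tau,p)$. Let $F_\tau$ be the Taylor polynomial of $F$ at $p_\tau$ of degree $D_1$. Lemma 2 and Cauchy's estimate on $|t|=2$, applied to $t\mapsto F(p_\tau+t(p+z-p_\tau))$, give
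$$|F(p+z)-F_\tau(p+z)|\le2^{1-D_1}e^{N'H^2(\tau,p)}.$$
The exponential cancels the one in (3). At $p+z$, the sum $\sum_\tau M_\tau F_\tau$ thus differs from $F\sum_\tau M_\tau$ by at most $4e^{k'm}8^{-k'm}$, which is negligible. The latter expression equals $F(p)$ when $z=0$. By Lemma 2 with $p'=p$, its modulus is at most $4$.

**Replacing the weights.** Since $|F|\le2$ on the complex $\ell^1$-ball of radius $\zeta$ around $p_\tau$, Cauchy's estimate gives
$$|F_\tau(p+z)|\le4(3/\zeta)^{D_1}\le e^{k'm^2}.$$
Apply Lemma 3 in the coordinates of the support of $\tau$, with $D_0=\lceil32m\sqrt{k'N'}\rceil$. It gives $|M_\tau-\tilde M_\tau|\le e^{-3k'm^2}$ on the simplex.

On a convex body of width $\omega$, a real polynomial of degree at most $N'$ has gradient at most $4N'^2/\omega$ times its supremum [14]. Our simplex has width at least $1/k'$. Iterating this inequality in the Taylor expansion at $p$ shows that the error bound at $p+z$ is larger by a factor of at most $\exp(4k'N'^2\zeta)\le2$.

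Hence $R=\sum_\tau\tilde M_\tau F_\tau$ differs negligibly from $\sum_\tau M_\tau F_\tau$ at $p+z$. Its degree is at most $D=D_0+D_1$. ∎

Let $\tilde R(y_1,\dots,y_D)$ be the polar form of $R$. This is the unique symmetric function that is affine in each vector argument and equals $R$ on the diagonal. For $p$ as in Lemma 4,
$$\tilde R(p+z_1,\dots,p+z_D)=\sum_{j=0}^D\binom Dj^{-1}\sum_{i_1<\dots<i_j}R_j[z_{i_1},\dots,z_{i_j}],$$
where $R_j$ is the symmetric multilinear form of the $j$th Taylor term at $p$. By Cauchy's estimate and polarization, $\|R_j\|\le5(e/\zeta)^j$. Consequently,
$$\tilde R(p+z_1,\dots,p+z_D)-\mathsf P_\rho(\varphi)\ \text{ is negligible whenever }\max_i\|z_i\|_1\text{ is negligible},\tag{4}$$
$$|\tilde R(y_1,\dots,y_D)|\le N^{CD}\prod_{i=1}^D(1+\|y_i\|_1)\quad\text{for all }y_1,\dots,y_D.\tag{5}$$

## Appendix B. Proof of the simulation theorem

Write $W=\sum_{j\le r}\lambda_j\phi_j\otimes\phi_j$ with $\lambda_j\ne0$. Since $\sum\lambda_j^2\le1$, we have $r\le\gamma^{-2}$. Represent a node by its vector $x=(|\lambda_j|^{1/2}\phi_j)_{j\le r}$, with law $\mu$ and support $\mathcal X$. Then
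$$W(x,y)=x^\top Jy,\qquad J=\operatorname{diag}(\operatorname{sign}\lambda_j),\qquad\Sigma:=\mathbb E\,xx^\top=\operatorname{diag}|\lambda_j|.$$
We have $\gamma I\preceq\Sigma\preceq I$, and the squared norm of the row of $x$ is $x^\top\Sigma x$. Hence $|x|^2\le1/\gamma$ on $\mathcal X$, and $\mathcal X$ is covered by $K\delta^{-d}$ sets of diameter $C\delta$. By continuity, $W(x,y)\in[\gamma,1-\gamma]$ for all $x,y\in\mathcal X$, including $x=y$. We use the same symbol for a node and its vector.

For a set $Y$ of nodes, let $\Sigma_Y=|Y|^{-1}\sum_{u\in Y}uu^\top$. Call $Y$ *good* if $\|\Sigma_Y-\Sigma\|\le\gamma^2/8$. Disjoint unions of good sets are good. A *team* is a set of $q=hm^8$ nodes.

### B.1 Copying an edge

**Lemma 5 (Edge copies).** *Let $x,y$ be nodes, possibly equal, and let $Y_1,Y_1',\dots,Y_m,Y_m'$ be disjoint teams avoiding them. There is a $[0,1]$-valued statistic, not depending on $W$, that reads only edges between distinct teams and edges from $x,y$ to the teams, and has the following property. If all teams are good, its mean given the latent vectors differs negligibly from $W(x,y)$.*

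*Proof.* We implement a Landweber iteration by counting paths. Define a matrix $\Gamma$, indexed by the team nodes, by
$$\Gamma_{uu'}=\begin{cases}A_{uu'}/q,&u\in Y_l,\ u'\in Y_l',\\-A_{uu'}/q,&u\in Y_l',\ u'\in Y_{l'},\ l<l',\\0,&\text{otherwise.}\end{cases}$$
It is strictly upper triangular. Let $\alpha_u=A_{xu}/\sqrt q$ on $\bigcup Y_l$ and $\beta_u=A_{yu}/\sqrt q$ on $\bigcup Y_l'$, with both vectors zero elsewhere. Put $V=\alpha^\top(I-\Gamma)^{-1}\beta$.

Expanding the inverse writes $V$ as a signed sum, over nonempty subsets of $\{1,\dots,m\}$, of normalized path counts. Thus $|V|\le2^m$. No path repeats an edge. With $\Theta_l=\Sigma_{Y_l}J\Sigma_{Y_l'}J$, we obtain
$$\mathbb EV=\sum_{j\ge1}\sum_{l_1<\dots<l_j}(-1)^{j-1}x^\top J\Theta_{l_1}\cdots\Theta_{l_j}y=x^\top J\Bigl[I-\prod_{l=1}^m(I-\Theta_l)\Bigr]y.$$
Goodness gives $\|\Theta_l-\Sigma^2\|\le3\gamma^2/8$, so $\|I-\Theta_l\|\le1-\gamma^2/2$. Therefore $\mathbb EV-W(x,y)$ is negligible.

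It remains to show that clipping $V$ to $[0,1]$ changes its mean negligibly. Let $\bar\Gamma=\mathbb E\Gamma$. For $u\in Y_l'$ and $u'\in Y_{l'}$ with $l<l'$,
$$(I-\bar\Gamma)^{-1}_{uu'}=-q^{-1}u^\top J\prod_{l<i<l'}(I-\Theta_i)\,u'=O(1/q).$$
Every other nonzero off-diagonal entry is an entry of $\bar\Gamma$, or is obtained from these by at most two averaging steps. All are $O(1/q)$, so $\|(I-\bar\Gamma)^{-1}\|\le Cm$.

An $s\times s$ matrix with independent centered entries bounded by one has norm at most $C\sqrt s$, except with probability $2e^{-s}$ [15, Theorem 4.4.5]. Hence $\|\Gamma-\bar\Gamma\|\le C\sqrt{m/q}$, except with probability $2e^{-2mq}$. Since $|\alpha|,|\beta|\le\sqrt m$, replacing $\Gamma$ by $\bar\Gamma$ then changes $V$ by $O(m^3\sqrt{m/q})=o(1)$.

The variable $\alpha^\top(I-\bar\Gamma)^{-1}\beta$ has mean $\mathbb EV$. It depends on $2mq$ independent bits, each of which changes it by $O(m/q)$. McDiarmid's inequality now gives $\mathbb P(V\notin[0,1])\le Ce^{-cm^5}$. Together with $|V|\le2^m$, this proves the claim. ∎

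We call the clipped statistic a *copy* of the pair $(x,y)$.

### B.2 Damped phases

For $g\in[0,1]^{m+2}$ and real $\theta$, define the multi-affine polynomial
$$X_\theta(g)=\Bigl(1+\frac{g_{m+1}-g_{m+2}}2\Bigr)E_\theta(g),\qquad E_\theta(g)=\sum_{j=0}^m\frac{(\mathrm i\theta)^j}{j!}\,g_1\cdots g_j.$$

**Lemma 6 (Damped phase).** *There is an absolute constant $\theta_0>0$ such that the following holds for $|\theta|\le\theta_0$.*

*(a) $\frac13\le|X_\theta|\le2$, and $X_\theta$ is $C$-Lipschitz in the supremum norm.*

*(b) $|X_\theta(w,\dots,w)-e^{\mathrm i\theta w}|\le4^{-m}$ for $w\in[0,1]$.*

*(c) If the coordinates of any fixed $g$ are put in uniformly random order, then $\mathbb E|X_\theta|^{1/4}\le\exp(2^{-m})$.*

*Proof.* Take $\theta_0\le1/4$. Then $|E_\theta-1|\le0.3$, $|\partial_lE_\theta|\le2|\theta|^l$ and $|\partial_l\partial_{l'}E_\theta|\le2|\theta|^{\max(l,l')}$, while $\partial_l^2E_\theta=0$. This gives (a), and (b) is Taylor's theorem.

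For (c), let $w$ and $s^2$ be the mean and variance of the coordinates of $g$. Expand $E_\theta$ around $(w,\dots,w)$. Under a random order, the linear term has mean zero and second moment $O(\theta^2s^2)$. The remainder is $O(\theta^2)$ and has expected modulus $O(\theta^2s^2)$. Thus
$$\mathbb E|E_\theta|^2\le1+2^{-m}+C\theta^2s^2.$$
The variable $Z=(g_{m+1}-g_{m+2})/2$ is symmetric, with $\mathbb EZ^2\ge s^2/2$. Hence $\mathbb E\sqrt{1+Z}\le1-\mathbb EZ^2/8\le1-s^2/16$. By Cauchy–Schwarz and Jensen,
$$\mathbb E|X_\theta|^{1/4}\le(\mathbb E|E_\theta|^2)^{1/8}\bigl(\mathbb E\sqrt{1+Z}\bigr)^{1/2}\le\exp\bigl(2^{-m}+C\theta^2s^2-s^2/32\bigr).$$
Choose $\theta_0$ with $C\theta_0^2\le1/32$. ∎

### B.3 Proof of Theorem 2

Take $k=\lceil C\delta^{-d}\rceil$ with $C$ large, and let $D$ be given by Lemma 4. Put
$$v=D+m^4/\delta=\tilde O(N^{(2+d)/4}).$$
We construct $\psi$ on $\tilde O(v)$ nodes and ignore any others.

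**Layout.** Reserve *frame* nodes $z_1,\dots,z_v$ and *probe* nodes $x_1,\dots,x_D$. Let $I_0$ be the list of all $v^2$ ordered pairs $(z_j,z_{j'})$. For $1\le i\le D$, let $I_i$ be the list of the $v$ pairs $(z_j,x_i)$. Each listed pair receives $m+2$ copies.

With $m^4v$ disjoint teams, these copies can be made to read disjoint sets of edges. To see this, assign teams to the copies one at a time. At any stage, $O(m^3v^2)$ pairs of teams have been used together, and each frame or probe node has been used with $O(m^2v)$ teams. A random choice of $2m$ distinct teams creates a conflict with probability $O(1/m)$, so a valid choice exists.

**Finding good teams.** We need $m^{12}v+1$ good groups of $h$ nodes: $m^8$ groups for each team, and one *reference* group. Reserve twice that many candidate groups. Let $n_1$ be the number of nodes reserved so far, and reserve $mn_1$ further quadruples of nodes for an audit. The total number of nodes is $\tilde O(v)$.

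For a candidate $Y$, average the following quantity over the quadruples $(y,y',w,w')$ and over ordered pairs of distinct $u,u'\in Y$:
$$(A_{uy}A_{uy'}-A_{wy}A_{wy'})(A_{u'y}A_{u'y'}-A_{w'y}A_{w'y'}).$$
Accept $Y$ if the average is at most $7/h$.

To analyze the audit, put $f_u(y,y')=y^\top J(uu^\top-\Sigma)Jy'$, so that $|f_u|\le1$. Given $Y$, the mean of the statistic is the average of $\langle f_u,f_{u'}\rangle_{L^2(\mu\otimes\mu)}$ over distinct $u,u'$. This is within $2/h$ of
$$\operatorname{dev}(Y):=\Bigl\|\frac1h\sum_{u\in Y}f_u\Bigr\|^2=\|\Sigma^{1/2}(\Sigma_Y-\Sigma)\Sigma^{1/2}\|_F^2\ge\gamma^2\|\Sigma_Y-\Sigma\|^2.$$
A group that is not good has $\operatorname{dev}(Y)>10/h$. Hoeffding's inequality over the quadruples and a union bound give
$$\mathbb P(\text{some accepted group is not good})\le n_1e^{-cmn_1}.\tag{6}$$

Also $\mathbb E\operatorname{dev}(Y)\le1/h$, so the candidates independently satisfy $\operatorname{dev}(Y)\le4/h$ with probability at least $3/4$. Each such group is accepted except with probability $e^{-cmn_1}$. Thus enough groups are accepted except with negligible probability. If too few are accepted, set $\psi=0$. Otherwise form the reference group and the teams from the accepted groups in a fixed order.

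**Coordinates.** Let $o_1,\dots,o_h$ be the reference nodes, and put $b_j=(A_{o_lz_j})_{l\le h}\in\{0,1\}^h$. Define $U=v^{-1}\sum_jb_jz_j^\top$ and
$$\xi(x)=UJx=\frac1v\sum_jb_jW(z_j,x),\qquad G=UJU^\top=\frac1{v^2}\sum_{j,j'}b_jb_{j'}^\top W(z_j,z_{j'}).\tag{7}$$
The entries of $\xi(x)$ and $G$ lie in $[0,1]$, and $\xi$ is $C$-Lipschitz.

Given the candidates and the audit, the pairs $(z_j,b_j)$ are independent and $\mathbb EU=OJ\Sigma$, where $O$ has rows $o_l^\top$. If the reference group is good, the least singular value of $\mathbb EU$ is at least $\gamma\sqrt{h\gamma/2}\ge2$. By Hoeffding's inequality, that of $U$ is then at least one, except with negligible probability. In that case the pseudoinverse $G^+=(U^+)^\top JU^+$ satisfies
$$\|G^+\|\le1,\qquad W(x,y)=\xi(x)^\top G^+\xi(y).\tag{8}$$

**Windows.** Let $w$ be the indicator of $[-\frac12,\frac12]$ convolved with $m+1$ centered uniform densities of width $1/(m+1)$. It is nonnegative and vanishes outside $(-1,1)$. Its integer translates sum to one, and $|w^{(j)}|\le(2m+2)^j$ for $j\le m$. For a vector or matrix argument, $w$ denotes the product over the entries.

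Define $\rho$ on $\Omega$ by drawing $x\sim\mu$, choosing a cell $a$ with probability $w((\xi(x)-a)/\delta)$, and setting $u=(\xi(x)-a)/\delta$. By the covering of $\mathcal X$, this measure charges at most $k$ cells. Moreover $p(\rho)=\mathbb E_x\,s(\xi(x))$, where
$$s_{a,j,\sigma}(\xi)=\frac1{2B}\,w\Bigl(\frac{\xi-a}\delta\Bigr)\Bigl[1+\sigma\ell_j\Bigl(\frac{\xi-a}\delta\Bigr)\Bigr].$$

Put $\delta_1=1/(mN)$. For $g\in\delta_1\mathbb Z^{h\times h}\cap[0,1]^{h\times h}$, let $\beta_g(G)=w((G-g)/\delta_1)$. These weights sum to one. Choose a symmetric matrix $G_g$ that is entrywise within $\delta_1$ of $g$ and has $\|G_g^+\|\le1$. If none exists, put $G_g=0$. Let $\mathsf P^g$ and $\tilde R_g$ be the objects of Appendix A for $S=G_g^+$.

Suppose that (8) holds and $\beta_g(G)>0$. Then $G$ itself is an admissible choice, so $\|G_g-G\|\le2h\delta_1$. The inequality $\|M^+-M'^+\|\le3\max(\|M^+\|,\|M'^+\|)^2\|M-M'\|$ of [16] gives $\|G_g^+-G^+\|\le C\delta_1$. For cells charged by $\rho$, we therefore have $a^\top Sa'\in[\gamma/2,1-\gamma/2]$, and the kernel $\kappa$ equals $W(x,y)+O(\delta_1)$.

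Given the latent variables, the two graph laws thus have Kullback–Leibler divergence $O(N^2\delta_1^2)$. By Pinsker's inequality, (8) implies
$$\Bigl|\sum_g\beta_g(G)\,\mathsf P^g_\rho(\varphi)-P_N^W(\varphi)\Bigr|\le\frac Cm.\tag{9}$$

**The statistic.** Expand $s$ and the $\beta_g$ in $2\pi$-periodic Fourier series. All scalar coefficients have modulus at most one. By Markov's inequality for polynomials and the Leibniz rule, the $m$th derivative of each entry of $s$ in any one coordinate is at most $(Cm^2/\delta)^m$. Its coefficient at $t\ne0$ is therefore at most $(Cm^2/(\delta\|t\|_\infty))^m$.

Truncating $s$ at $\|t\|_\infty\le m^3/\delta$ thus causes negligible error. The same holds for $\beta_g$ truncated at $\|t\|_\infty\le m^3/\delta_1$. At most $N^C$ frequencies remain.

By (7), the phases $t\cdot\xi(x_i)$ and $\langle t,G\rangle$ have the form $\sum_{e\in I_i}\theta_eW(e)$, with $i=0$ for the latter. The coefficients are $\theta_e=t\cdot b_j/v$ and $\theta_e=b_j^\top tb_{j'}/v^2$, respectively. They are observable, and $|\theta_e|\le\theta_0$ by the choice of $v$. Given an ordering of the copies of each pair, to be fixed below, define
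$$\hat\Pi_{i,t}=\prod_{e\in I_i}X_{\theta_e}(\text{the ordered copies of }e).$$
Let $\hat s_i$ be the truncated series of $s$ with $e^{\mathrm it\cdot\xi}$ replaced by $\hat\Pi_{i,t}$. Define $\hat\beta_g$ in the same way from $\hat\Pi_{0,t}$. Finally, set
$$\psi=\operatorname{Re}\sum_g\hat\beta_g\,\tilde R_g(\hat s_1,\dots,\hat s_D).$$
By (5) and Lemma 6(a), $|\psi|\le N^{CD}2^{2v^2}\le e^{n^2}$, since $n\ge mv$.

Let $\mathcal F$ contain all latent vectors, the audit edges and the bits $b_j$. Given $\mathcal F$, the copies are independent, and $\psi$ is affine in each of them. So $\mathbb E[\psi\mid\mathcal F]$ is obtained by replacing every copy by its conditional mean. Write $\Pi_{i,t}$ for the resulting products.

**A cap on every configuration.** By (5),
$$|\mathbb E[\psi\mid\mathcal F]|\le N^{CD}\,\Xi,\qquad\Xi:=\prod_{i=0}^D\Bigl(1+\sum_t|\Pi_{i,t}|\Bigr).$$
The quantity $\Xi$ depends on the orderings and on a *configuration*. A configuration consists of $r\le\gamma^{-2}$, the sign matrix $J$, the bits $b_j$, and the vectors of the frame, probe and team nodes. These vectors have norm at most $\gamma^{-1/2}$, and all their products $x^\top Jy$ lie in $[0,1]$. The set of all configurations does not depend on $W$. It contains a net of size $N^{Cn_1}$ that matches the discrete data exactly and every vector to within $N^{-5}$.

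Choose the orderings independently and uniformly. For a fixed configuration, Lemma 6(c) gives $\mathbb E|\Pi_{i,t}|^{1/4}\le\exp(v^22^{-m})\le2$. By subadditivity of the fourth root and independence across the lists, $\mathbb E\,\Xi^{1/4}\le N^{CD}$. Summing over the net, we find orderings for which $\Xi\le N^{Cn_1}$ at every net point. Fix these orderings.

Each copy is bounded and reads $\tilde O(1)$ edges, so moving to the nearest net point changes its mean by $\tilde O(N^{-5})$. By Lemma 6(a), $\log\Xi$ then changes by $\tilde O(v^2N^{-5})\le1$. Hence, for every graphon in the class,
$$|\mathbb E[\psi\mid\mathcal F]|\le N^{Cn_1}.$$
Since $m\ge\log^2N$, the event in (6) contributes negligibly to $\mathbb E\psi$.

**The expectation.** It remains to treat the event that enough groups are accepted and all of them are good. This event does not depend on the probes. On it, Lemmas 5 and 6 show that each $\Pi_{i,t}$ differs negligibly from the exponential it replaces. Therefore $\mathbb E[\hat s_i\mid\mathcal F]$ is negligibly close to $s(\xi(x_i))$, and $\mathbb E[\hat\beta_g\mid\mathcal F]$ is negligibly close to $\beta_g(G)$.

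The first of these depends on no probe other than $x_i$, and the second depends on no probe. We now integrate over the independent probe vectors. Since $\tilde R_g$ is affine in each argument, each argument is replaced by its mean, which is negligibly close to $p(\rho)$. By (4), the result is
$$\sum_g\beta_g(G)\,\mathsf P^g_\rho(\varphi)$$
up to a negligible error. This sum always lies in $[0,1]$, and it satisfies (9) except with negligible probability. We conclude that $|\mathbb E\psi-P_N^W(\varphi)|\le C/m$. ∎

## Appendix C. Proof of the horizon theorem

The first assertion of Theorem 1(i) follows from (1) at $N=\lfloor n^{4/(2+d)}/\log^Cn\rfloor$, with $C$ enlarged, and from monotonicity in $N$. We now construct the models that prove the remaining assertions.

### C.1 A graphon whose latent positions can be read

Let $\nu$ be a probability measure on $[0,10^{-3}]^3$. Give each node a type $i\in\{0,1,2,3\}$, with probabilities $0.4,0.1,0.2,0.3$, and an independent offset $u\sim\nu$. Its position is $y=e_i/2+u$, where $e_0=0$ and $e_1,e_2,e_3$ is the standard basis. Put
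$$W_\nu(y,y')=\tfrac12+\langle y,y'\rangle\in[0.5,\,0.76].$$

The nonzero eigenvalues of $W_\nu$ are those of the second-moment matrix of $(2^{-1/2},y)$. For each $u$, the four possible vectors are linearly independent. By compactness in $u$ and linearity in $\nu$, conditions (A1) and (A2) hold with an absolute constant $\gamma_0\le0.24$.

A node of type $i$ has expected normalized degree within $10^{-3}$ of $\frac12+\frac i{40}$. Hence the degrees identify all types with probability $1-o(1)$. For a node at $y$, the expected edge density to type $i$ minus that to type $0$ is $y_i/2$. Hoeffding's inequality gives the following property.

**(R)** A rule not depending on $\nu$ recovers all $N$ offsets to within $C\sqrt{\log N/N}$, with probability $1-o(1)$ uniformly in $\nu$.

We support $\nu$ on a Cantor-type set. For $0<d\le3$ and $M\ge2$, let $\lambda=2^{-3/d}$ and $j=\lceil\log_8M\rceil$. Choose $M$ of the points
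$$10^{-3}(1-\lambda)\sum_{i=0}^{j-1}\lambda^i\omega_i,\qquad\omega_i\in\{0,1\}^3.$$
They are separated by at least $10^{-3}\lambda^j\ge cM^{-1/d}$. Fixing initial digits covers them by $8\varepsilon^{-d}$ balls of radius $\varepsilon$. So every $\nu$ on these points gives (A3) with $K=32$. For $d=0$ we need only $M=2$, and take two fixed points.

### C.2 Dimension at most two

Let $k=\lceil n^{2d/(2+d)}\rceil\le n$, and take $M=2k$ points arranged in pairs. For $\theta\in[0,1]^k$, let $\nu_\theta$ give masses $\theta_j/k$ and $(1-\theta_j)/k$ to the $j$th pair. Every $n$-node probability is a polynomial of degree at most $n$ in $\theta$.

Let $N=\lceil C_1n^{4/(2+d)}\log n\rceil$ with $C_1$ large. The points are separated by at least $cn^{-2/(2+d)}$, so (R) recovers all offsets exactly. By Bernstein's inequality, their counts determine every $\theta_j$ to within
$$C\sqrt{k\log N/N}<\frac k{20n},$$
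with probability $1-o(1)$ uniformly in $\theta$. Restrict $\theta$ to the grid of spacing $k/(10n)$. A single decoder then identifies $\theta$ with probability $1-o(1)$.

The grid has at least $(10n/k)^k$ points. The polynomials of degree at most $n$ form a space of dimension $\binom{n+k}k\le(2en/k)^k$, which is smaller. Hence some nonzero signed measure on the grid annihilates all of them, including the constants.

Its positive and negative parts have equal mass. After normalization, they define models $\pi,\pi'$ with $P_n^\pi=P_n^{\pi'}$. Their supports are disjoint, so the decoder gives $\mathrm{TV}(P_N^\pi,P_N^{\pi'})\to1$. This proves Theorem 1(i).

### C.3 Dimension above two

The classes increase with $d$, so we may assume $2<d\le3$. We may also assume $\varepsilon\le1$. Put
$$N=\lceil(1+\varepsilon)n\rceil,\qquad n'=\lceil(1+\varepsilon/3)n\rceil,\qquad s=\lceil12n/\varepsilon\rceil,$$
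and let $\mathbb F$ be the field with $2^{\lceil40/\varepsilon^2\rceil}$ elements. Since $2^s|\mathbb F|^{n-1}<|\mathbb F|^{n'}$, the Gilbert–Varshamov greedy choice gives $f_1,\dots,f_s\in\mathbb F^{n'}$, any $n$ of which are linearly independent.

Index $M=s|\mathbb F|=O(n)$ points by $\{1,\dots,s\}\times\mathbb F$. For $\omega\in\mathbb F^s$, let $\nu_\omega$ be uniform on the points $(j,\omega_j)$. Under $\pi$, take $\omega$ uniform. Under $\pi'$, take $\omega_j=\langle f_j,a\rangle$ with $a$ uniform in $\mathbb F^{n'}$. Any $n$ coordinates of $\omega$ are independent and uniform in both cases, so $P_n^\pi=P_n^{\pi'}$.

Because $n^{-1/d}\gg\sqrt{\log N/N}$, property (R) recovers all offsets of an $N$-node graph. The expected number of repeated indices $j$ is at most $N^2/(2s)\le\varepsilon n/6$. By McDiarmid's inequality, at least $(1+2\varepsilon/3)n$ distinct coordinates of $\omega$ are revealed with probability $1-o(1)$.

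Under $\pi'$, the revealed coordinates are consistent with some $a$. Under $\pi$, that many coordinates are consistent with some $a$ with probability at most $|\mathbb F|^{n'-(1+2\varepsilon/3)n}\to0$. This proves Theorem 1(ii). ∎

### C.4 The examples

The rows of a $q$-block model form at most $q$ points. Those of a degree-corrected $q$-block model lie on $q$ segments of length at most one. So Theorem 2 applies with $d=0$ and $d=1$, respectively.

For the matching bound with block models, take constant graphons $p\in[\frac14,\frac34]$. The $n$-node law is a polynomial of degree at most $\binom n2$ in $p$, while $N$ nodes determine $p$ to within $\sqrt{\log N}/N$. The argument of C.2, on $\binom n2+2$ equally spaced values, separates two mixtures at $N=\lceil Cn^2\log n\rceil$.

For degree-corrected models, take the Chung–Lu kernel $W(y,y')=yy'$ with $y\in[\frac12,\frac34]$. A normalized degree divided by the square root of the edge density recovers $y$ as in (R). The argument of C.2 then applies with $d=1$ and $2k$ equally spaced points.

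### C.5 Proof of the corollaries

*Proof of Corollary 1.* The law $P_n^\pi$ determines the denoisers at all sizes up to $n$. Conversely, fix $t>0$, and let $k_0,k_1$ be the Jacobi transition densities from $0$ and $1$. They are smooth and positive on $(0,1)$. They are linearly independent because their means differ. The noisy graph has density $p_t(w)=\sum_AP_n^\pi(A)\prod_ek_{A_e}(w_e)$, and
$$\partial_e\log p_t(w)=\Phi_n^\pi(w,t)^e\,(\log k_1)'(w_e)+\bigl(1-\Phi_n^\pi(w,t)^e\bigr)(\log k_0)'(w_e).$$
So the denoiser determines $p_t$. By linear independence of the products $\prod_ek_{A_e}$, it also determines $P_n^\pi$.

The rule that selects any model with the given denoisers therefore has error at most $\Delta(n,N)$. By the triangle inequality, every rule has worst-case error at least $\Delta(n,N)/2$. ∎

*Proof of Corollary 2.* Choose $\hat\pi$ whose $n$-node law minimizes the total-variation distance to the empirical law, up to an additive $e^{-2n^2}$. There are at most $2^{n^2/2}$ graphs on $n$ nodes, so the empirical law has expected error at most $(2^{n^2/2}e^{-3n^2})^{1/2}\le e^{-1.3n^2}$. Hence $\mathbb E\,\mathrm{TV}(P_n^{\hat\pi},P_n^\pi)\le3e^{-1.3n^2}$. Apply (1) at the largest admissible $N$, and marginalize to obtain the smaller sizes. ∎
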